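# The Worst-Case Value of Feedback for the Age of Information with a Coexisting Poisson Data Stream

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Age of Information (AoI) of a sensor that shares a first-come first-served server with a Poisson background stream of load $\rho_{\rm bg}\in(0,1)$. Within each stream, packet sizes are i.i.d. with finite second moment. For this system, Inoue and Mandjes bounded the mean AoI under renewal generation and derived a closed-form generation rate. We determine by what factor a sensor that reacts to the queue can improve on their optimized bound. Our first contribution is an explicit lower bound on the mean AoI of every causal policy. Second, for sensor packets of constant size, we construct background streams for which a simple acknowledgment-based policy approaches this bound, while no policy without feedback can asymptotically beat an explicit, larger value. It follows that the worst-case ratio between the optimal mean AoI without and with feedback is exactly $1+1/\sqrt{3-2\rho_{\rm bg}}$. The optimized upper bound of Inoue and Mandjes for periodic generation exceeds the optimum with feedback by a factor of at most $1+1/\sqrt{2-\rho_{\rm bg}}$, which is also sharp. If the background stream is only required to be stationary, the gain from feedback is unbounded.

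## I. Introduction

A sensor sends status updates to a monitor through a server that also carries other traffic. The freshness of the monitor's information is measured by the *Age of Information* (AoI), the time since the newest received update was generated [2], [3]. The sensor controls neither the other traffic nor the first-come first-served (FCFS) order of service. It decides only when to generate its packets.

Inoue and Mandjes [1] analyzed this situation as a GI+M/GI+GI/1 queue, in which a renewal *tagged* stream coexists with a Poisson *background* stream. They obtained closed-form lower and upper bounds on the mean AoI. In their experiments the upper bound was accurate, whereas the lower bound could be far too small. By minimizing the upper bound they found an explicit generation rate $\lambda^\star$, which was nearly as good as the best rate in those experiments.

A renewal sensor ignores the state of the queue. A sensor with feedback could slow down during congestion and speed up when the server is free. We ask how much it can gain. Assuming i.i.d. packet sizes with finite second moments and a background load $\rho_{\rm bg}\in(0,1)$, we make three contributions.

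- We prove a closed-form lower bound on the mean AoI of *every causal policy*, including those that observe the workload exactly and without delay (Theorem 3). For tagged packets of constant size, it equals the infimum of the lower bound in [1] over all stable renewal streams.

- For tagged packets of constant size, we show that no better bound can be given in terms of the mean and variance of the background input (Theorem 4). In our construction, one acknowledgment bit per packet suffices to approach the lower bound. In the same construction, policies without feedback cannot asymptotically beat a Kingman-type version of the upper bound in [1].

- We determine the worst-case value of feedback at every background load (Theorem 6):
$$
\sup\ \frac{\text{optimal mean AoI without feedback}}{\text{optimal mean AoI with feedback}}=1+\frac{1}{\sqrt{3-2\rho_{\rm bg}}},
$$
where the supremum is over packet-size distributions. We also find the sharp constant for the optimized upper bound of [1] under periodic generation. In particular, no causal policy halves the mean AoI of periodic generation at rate $\lambda^\star$. No rule without feedback can guarantee a factor below 2 at all loads.

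Proposition 7 shows that no finite constant exists for general stationary background streams.

Section II discusses related work, and Section III gives the model and preliminaries. Section IV proves the lower bound, and Section V presents the construction. Section VI combines them, and Section VII concludes.

## II. Literature overview

The relevant literature falls into two groups, according to whether generation times may depend on the state of the system.

Without feedback, multi-source FCFS queues with Poisson input were analyzed in [4], [5]. The work closest to ours is [1], which allows a renewal tagged stream and builds on the workload decomposition of Hooke [6] and Ott [7]. Its lower bound uses the independence of the generation times and the background stream, so its proof does not cover feedback. Inoue, Mandjes and Ravner [8] recently used delay observations to learn the best generation rate, with a Poisson source and hidden background traffic among their examples. The target in that example is the best fixed rate.

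With feedback, Yates [9] and Sun et al. [10] studied a dedicated server and showed that it can pay to wait after a delivery before generating again. There it suffices to consider packets that never queue, a reduction that is unavailable with background traffic. Stamatakis, Pappas and Traganitis [11] treated a slotted queue with uncontrolled traffic as a Markov decision process and computed policies numerically. Acknowledgment-based rate control for AoI was proposed in [12]. The effect of missing feedback has been studied for unreliable links in [13], [14]. We are not aware of an earlier sharp comparison of policies with and without feedback in a shared queue.

Several of our ingredients are classical. We use the second-moment balance of the workload [15] and Kingman's bound [16]. Combining Jensen's inequality with a capacity constraint is a standard route to AoI lower bounds; see, e.g., [17]. Our averaging argument for policies without feedback is in the spirit of Rolski's comparison of time-varying and constant input rates [18]. Rare large jobs are familiar from extremal queueing problems [19].

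## III. Model, notation, and preliminaries

### A. Sensor, server, and monitor

The server works at unit speed, serves in FCFS order, and is empty before time $0$. The background work $X_{\rm bg}(t)$ arriving in $[0,t]$ is a compound Poisson process with rate $\lambda_{\rm bg}$ and generic packet size $H_{\rm bg}$.

The sensor generates packets at times $0=\alpha_0<\alpha_1<\cdots$, with $\alpha_n\to\infty$ almost surely. We write $G_n=\alpha_n-\alpha_{n-1}$. The sizes $H_0,H_1,\ldots$ of these packets are i.i.d. copies of $H$, independent of $X_{\rm bg}$. Put
$$
h=\mathbb E[H],\quad \sigma^2=\operatorname{Var}[H],\quad \rho_{\rm bg}=\lambda_{\rm bg}\mathbb E[H_{\rm bg}],\quad c=1-\rho_{\rm bg},\quad v=\lambda_{\rm bg}\mathbb E[H_{\rm bg}^2].
$$
Thus $c$ is the capacity left to the sensor, and $v$ is the variance of the background input per unit time. We assume that $0<h<\infty$, that $0<\rho_{\rm bg}<1$, and that $\sigma^2$ and $v$ are finite.

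Let $V(t)$ be the right-continuous workload. Packet $n$ finds work $W_n$, has delay $D_n=W_n+H_n=V(\alpha_n)$, and is received at time $\beta_n=\alpha_n+D_n$. If a background packet arrives at the same instant, the tagged packet queues behind it. With $\max\emptyset=0$, the AoI is
$$
A(t)=t-\max\{\alpha_n:\beta_n\le t\}.
$$

### B. Generation policies

A policy may use a random seed that is independent of the packet sizes and the background stream. It is *causal* if each $\alpha_n$ is a stopping time for the filtration generated by the seed, $H_0,\ldots,H_{n-1}$, and $(X_{\rm bg}(s))_{s\le t}$. The sensor may thus know the entire past, including the current workload, but not the size of its next packet. A policy is *open-loop* if its generation times depend only on the seed. Renewal policies are open-loop.

The mean AoI of a policy is
$$
\bar A=\limsup_{T\to\infty}\frac1T\,\mathbb E\int_0^TA(t)\,dt .
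$$
We write $A_{\rm fb}$ for its infimum over causal policies, and $A_{\rm ol}$ for its infimum over open-loop policies. No stationarity, stability, or moment condition is imposed on a policy.

### C. The area under the AoI

Let $X(t)$ be the tagged work generated in $[0,t]$, and let $I(t)$ be the server's idle time in $[0,t]$. The process
$$
Z(t):=t+V(t)=X(t)+X_{\rm bg}(t)+I(t) \tag{1}
$$
is non-decreasing, and $\beta_n=Z(\alpha_n)$.

Let $n(s)$ be the first index with $\alpha_n>s$, and put $B(s)=\beta_{n(s)}-s$. Define $a(t)=t-\alpha_n$ for $t\in(\alpha_n,\alpha_{n+1}]$, with $a(0)=0$. Finally, let
$$
\Lambda(\tau)=\int_0^\tau\bigl(Z(\min\{\alpha_{n(s)},\tau\})-s\bigr)\,ds .
$$

**Lemma 1.** *For every causal policy and $T>0$,*
$$
\int_0^TA(t)\,dt=\int_0^T\min\{B(s),T-s\}\,ds\le\Lambda(T). \tag{2}
$$
*Let $\tau=T$ or $\tau=\inf\{t:Z(t)\ge T\}$, and let $N$ be the number of tagged packets generated in $[0,\tau]$. Then*
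$$
\mathbb E[\Lambda(\tau)]=\mathbb E\left[h\alpha_{N-1}+\int_0^\tau V(t)\,dt+\rho_{\rm bg}\int_0^\tau a(t)\,dt+\int_0^\tau a(t)\,dI(t)\right]. \tag{3}
$$

*Proof.* Packets are received in order, so $A(t)$ is the Lebesgue measure of $\{s\in[0,t]:\beta_{n(s)}>t\}$. Fubini's theorem gives the equality in (2). The inequality follows from $Z(T)\ge T$.

The integrand of $\Lambda(\tau)$ equals $V(s)$ plus the increment of $Z$ over $(s,\min\{\alpha_{n(s)},\tau\}]$. Using Fubini's theorem again,
$$
\Lambda(\tau)=\int_0^\tau V(t)\,dt+\int_{(0,\tau]}a(t)\,dZ(t).
$$
We split $dZ$ according to (1). The tagged part is $\sum_{n\ge1}G_nH_n\mathbf 1\{\alpha_n\le\tau\}$. Its mean is $h\,\mathbb E[\alpha_{N-1}]$, because $H_n$ is independent of $G_n\mathbf 1\{\alpha_n\le\tau\}$. The process $a(t)\mathbf 1\{t\le\tau\}$ is bounded, adapted, and left-continuous. By the compensation formula, $dX_{\rm bg}(t)$ may therefore be replaced by $\rho_{\rm bg}\,dt$ under the expectation. ∎

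### D. Known bounds for periodic generation

For periodic generation, the upper bound of [1, Theorem 9] has minimizer and minimum
$$
\lambda^\star=\frac{c}{h+\sqrt{c(h^2+\sigma^2)+hv}},\qquad
U^\star=h+\frac{v+h+2\sqrt{c(h^2+\sigma^2)+hv}}{2c};
$$
see [1, Section VII]. Replacing the second moment of $H$ by its variance, we also define
$$
\lambda^\circ=\frac{c}{h+\sqrt{c\sigma^2+hv}},\qquad
U^\circ=h+\frac{v+h+2\sqrt{c\sigma^2+hv}}{2c}.
$$
The next lemma is essentially contained in [1, Section V-C].

**Lemma 2.** *Periodic generation with period $g>h/c$ satisfies*
$$
\bar A\le h+\frac g2+\frac v{2c}+\frac{c\sigma^2+hv}{2c(cg-h)}.
$$
*In particular, $\bar A\le U^\circ$ at rate $\lambda^\circ$, and $\bar A\le U^\star$ at rate $\lambda^\star$.*

*Proof.* By (2), $\bar A\le h+g/2+\sup_n\mathbb E[W_n]$. Since the system starts empty, each $W_n$ is stochastically dominated by the stationary waiting time.

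By the Hooke–Ott decomposition [1, Lemma 5], the stationary waiting time has mean $v/(2c)+c\,\mathbb E[W_\star]$. Here $W_\star$ is the stationary waiting time in a D/GI/1 queue with interarrival time $g$, whose service time $H_\star$ is a background busy period initiated by work $H$. We have
$$
\mathbb E[H_\star]=\frac hc,\qquad \operatorname{Var}[H_\star]=\frac{\sigma^2}{c^2}+\frac{hv}{c^3}.
$$
The claim follows from Kingman's bound [16], which here reads $\mathbb E[W_\star]\le\operatorname{Var}[H_\star]/(2(g-h/c))$. ∎

## IV. A lower bound for all causal policies

The main result of this section is the following.

**Theorem 3.** *Every causal policy satisfies*
$$
\liminf_{T\to\infty}\frac1T\,\mathbb E\int_0^TA(t)\,dt\ \ge\ L:=h+\frac v{2c}+\frac{3\sqrt{h^2+c\sigma^2}-h}{4c}.
$$

For $\sigma=0$ we get $L=h+(v+h)/(2c)$. This is the infimum of the renewal lower bound $h+v/(2c)+\mathbb E[G^2]/(2\mathbb E[G])$ of [1] under the stability condition $\mathbb E[G]>h/c$. For $\sigma>0$, $L$ is strictly larger than that infimum.

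Identity (3) explains why feedback cannot evade the bound. Frequent generation increases the workload term, while infrequent generation increases the two terms involving $a(t)$. Each of these terms can be bounded however the generation times depend on the queue. We first remove boundary effects, then bound the terms, and finally optimize the trade-off.

By a change of time unit we assume $h=1$. We may also assume that the lower limit in the theorem is finite. Throughout the proof, $T\to\infty$ along a sequence attaining it.

### A. Boundary effects

Take $\tau=\inf\{t:Z(t)\ge T\}$, so that $\tau\le T$, and put
$$
\nu=\mathbb E[N],\qquad R=Z(\tau)-T,\qquad \Delta=T-\tau+a(\tau).
$$
Since $H_0+\cdots+H_{N-2}\le T$, the elementary renewal theorem gives $\nu=O(T)$. The event $\{n<N\}$ is independent of $H_n$. Hence, for every non-negative function $f$,
$$
\mathbb E\sum_{n<N}f(H_n)=\nu\,\mathbb E[f(H)]. \tag{4}
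$$

For $s\ge\tau-a(\tau)$ we have $\alpha_{n(s)}\ge\tau$, and hence $\beta_{n(s)}\ge T$. For smaller $s$ we have $\alpha_{n(s)}<\tau$, and hence $\beta_{n(s)}<T$. Thus (2) yields
$$
\int_0^TA(t)\,dt\ge\frac{\Delta^2}2,\qquad \int_0^TA(t)\,dt\ge\Lambda(\tau)-a(\tau)R. \tag{5}
$$
The first inequality gives $\mathbb E[\Delta^2]=O(T)$.

The overshoot $R$ is at most the jump of $Z$ at $\tau$, which consists of at most one packet from each stream. Set $b=T^{1/4}$. Treating packets larger than $b$ separately and using (4), we obtain
$$
\mathbb E[R^2]\le4b^2+2\nu\,\mathbb E[H^2;H>b]+2\lambda_{\rm bg}T\,\mathbb E[H_{\rm bg}^2;H_{\rm bg}>b]=o(T).
$$
By the Cauchy–Schwarz inequality, $\mathbb E[a(\tau)R]\le\mathbb E[\Delta R]=o(T)$.

Moreover, $T-\Delta\le\alpha_{N-1}\le\tau\le T$ and $V(\tau)\le\Delta+R$. Therefore
$$
\mathbb E[\tau]=T-O(\sqrt T),\qquad \mathbb E[V(\tau)]=O(\sqrt T), \tag{6}
$$
and (3) and (5) give
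$$
\mathbb E\int_0^TA\,dt\ge T+\mathbb E\left[\int_0^\tau V\,dt+\rho_{\rm bg}\int_0^\tau a\,dt+\int_0^\tau a\,dI\right]-o(T). \tag{7}
$$

### B. The workload term

Let $F(w)=\int_0^w\min\{u,2b\}\,du$. For all $w,y\ge0$,
$$
F(w+y)-F(w)\ge yF'(w)+\frac{y^2}2\mathbf 1\{w\le b,\ y\le b\},
$$
and also
$$
F(w+y)-F(w)\ge F(y)\ge\frac{y^2}2\mathbf 1\{y\le b\}.
$$
We apply the first inequality to background arrivals and the second to tagged arrivals. Between arrivals, $F(V(t))$ decreases at rate $F'(V(t))$.

Put $v_b=\lambda_{\rm bg}\mathbb E[H_{\rm bg}^2;H_{\rm bg}\le b]$. The compensation formula and (4) give
$$
\mathbb E[F(V(\tau))]\ge-c\,\mathbb E\int_0^\tau F'(V)\,dt+\frac{v_b}2\,\mathbb E\int_0^\tau\mathbf 1\{V\le b\}\,dt+\frac\nu2\,\mathbb E[H^2;H\le b].
$$
We have $F(w)\le2bw$, $F'(w)\le w$, and $\mathbf 1\{w\le b\}\ge1-w/b$. Consequently,
$$
\Bigl(c+\frac{v_b}{2b}\Bigr)\mathbb E\int_0^\tau V\,dt\ge\frac{v_b}2\mathbb E[\tau]+\frac\nu2\mathbb E[H^2;H\le b]-2b\,\mathbb E[V(\tau)].
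$$
Using (6), $b=T^{1/4}$, and $\nu=O(T)$, we conclude that
$$
\mathbb E\int_0^\tau V\,dt\ge\frac{vT+\nu(1+\sigma^2)}{2c}-o(T). \tag{8}
$$

### C. The generation and idleness terms

For $n<N$, let $\ell_n$ be the length of $(\alpha_n,\min\{\alpha_{n+1},\tau\}]$, and let $I_n$ be the idle time in that interval. For a sequence $(Y_n)$, write
$$
\langle Y\rangle=\frac1\nu\,\mathbb E\sum_{n<N}Y_n .
$$
This is an expectation under a probability measure. By (4), $\langle H\rangle=1$ and $\langle(H-1)^2\rangle=\sigma^2$. Let $x=\langle I\rangle\ge0$ be the mean idle time per packet, which may depend on $T$.

Jensen's inequality gives
$$
\mathbb E\int_0^\tau a\,dt=\frac\nu2\langle\ell^2\rangle\ge\frac{(\mathbb E[\tau])^2}{2\nu}. \tag{9}
$$

The server is busy for at least $H_n$ time units after $\alpha_n$, and $dI\le dt$. The $n$th interval therefore contributes at least $H_nI_n+I_n^2/2\ge(H_nI_n+I_n^2)/2$ to $\int a\,dI$. Completing the square shows that
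$$
\langle I^2+HI\rangle=x^2+x+\bigl\langle(I-x)^2+(I-x)(H-1)\bigr\rangle\ge x^2+x-\frac{\sigma^2}4 .
$$
Hence
$$
\mathbb E\int_0^\tau a\,dI\ge\frac\nu2\Bigl(x^2+x-\frac{\sigma^2}4\Bigr). \tag{10}
$$

*Proof of Theorem 3.* Taking expectations in (1) at time $\tau$ and using (6), we find
$$
\nu(1+x)=c\,\mathbb E[\tau]+\mathbb E[V(\tau)]=cT(1+o(1)).
$$
We insert (8)–(10) into (7) and eliminate $\nu$ with this relation. The result is
$$
\frac1T\,\mathbb E\int_0^TA\,dt\ge1+\frac v{2c}+(1-o(1))\frac{\Psi(x)}{2c}-o(1),
$$
where
$$
\Psi(x)=\rho_{\rm bg}(1+x)+\frac{c(1+\sigma^2)+c^2(x^2+x-\sigma^2/4)}{1+x}.
$$
Both summands of $\Psi$ are non-negative, which justifies the common factor $1-o(1)$.

Put $\theta=\sqrt{1+c\sigma^2}-1$, so that $c\sigma^2=\theta^2+2\theta$. For every $x\ge0$,
$$
\begin{aligned}
(1+x)(\Psi(x)-1)&=(1-c)^2x+(1-c+c^2)x^2+\Bigl(1-\frac c4\Bigr)c\sigma^2\\
&\ge\frac34\bigl(x^2+\theta^2+2\theta\bigr)\ \ge\ \frac32\,\theta(1+x).
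\end{aligned}
$$
Thus $\Psi(x)\ge1+3\theta/2$. This proves the theorem, because for $h=1$,
$$
2cL=1+2c+v+\tfrac32\theta. \tag{11}
$$
∎

## V. An extremal background stream

In this section the tagged packets have constant size, normalized to $H\equiv1$. Then
$$
L=1+\frac{1+v}{2c},\qquad U^\circ=1+\frac{(1+\sqrt v)^2}{2c}.
$$
Lemma 2 and Theorem 3 give $L\le A_{\rm fb}\le A_{\rm ol}\le U^\circ$. We show that the two outer inequalities can be asymptotically tight at the same time.

Fix $\rho_{\rm bg}\in(0,1)$ and $v>0$. Let $\mathcal B_K$ be the compound Poisson stream with *large* packets of size $K$ and *small* packets of size $1/K$, whose respective loads are
$$
\rho_1=\frac{vK-\rho_{\rm bg}}{K^2-1},\qquad \rho_2=\rho_{\rm bg}-\rho_1 .
$$
Both loads are positive for large $K$. Since $\rho_1K+\rho_2/K=v$, the stream has the prescribed parameters. As $K\to\infty$, we have $\rho_1\to0$ and $v_1:=\rho_1K\to v$. The small packets thus carry nearly all the load, and the large packets nearly all the variance.

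Let $g>1/c$, and let $M$ be a positive integer multiple of $g$. The *back-off policy* sets
$$
G_{n+1}=\begin{cases}g,&D_n\le g,\\ M,&D_n>g.\end{cases}
$$
It needs to know only whether each packet was received within $g$ time units.

**Theorem 4.** *Let $H\equiv1$, fix $\rho_{\rm bg}\in(0,1)$ and $v>0$, and let the background stream be $\mathcal B_K$.*

*(i) As $K\to\infty$, $A_{\rm ol}\to U^\circ$.*

*(ii) For every $\varepsilon>0$ there are $g$ and $M$ such that the back-off policy has $\bar A\le L+\varepsilon$ for all sufficiently large $K$. In particular, $A_{\rm fb}\to L$.*

The two limits differ because of the backlogs created by large packets. An open-loop sensor keeps generating during such a backlog and slows its drainage, so it must leave spare capacity at all times. The back-off policy uses almost all the available capacity in normal operation, and almost none during a backlog. For $g\ll M\ll K$, the extra age caused by backing off is negligible compared with the backlog itself.

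### A. Open-loop policies

An open-loop schedule may contain dense clusters and long gaps. We handle both by weighting the packets. For a deterministic schedule and a number $g>0$, define
$$
r(s)=\min\{\alpha_{n(s)}-s,\ g\},\qquad \omega_n=\min\{1,\ 2G_n/g\},
$$
$$
S(s,u)=\sum_{n\ge1:\ s-u<\alpha_n\le s}\omega_n,\qquad \Sigma_T=S(T,T).
$$
Note that $S(s,u)$ is at most the tagged work generated in $(s-u,s]$.

**Lemma 5.** *For all $s,u,T\ge0$, we have $S(s,u)\le1+2u/g$, and*
$$
\int_0^Tr(s)\,ds\ge gT-\frac{g^2}2(\Sigma_T+1),\qquad
\int_0^TS(s,u)\,ds\ge u\Sigma_T-u\Bigl(1+\frac{2u}g\Bigr).
$$

*Proof.* The first packet in $(s-u,s]$ has weight at most one. The gaps preceding the other packets have total length at most $u$. This proves the first claim.

The integral of $g-r(s)$ over $[\alpha_{n-1},\alpha_n)$ is at most $\min\{g^2/2,\,gG_n\}=g^2\omega_n/2$. Summing over the intervals that meet $[0,T]$ gives the second claim.

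Each packet with $0<\alpha_n\le T-u$ contributes $u\omega_n$ to the last integral. These packets have total weight $\Sigma_T-S(T,u)$, which gives the third claim. ∎

*Proof of Theorem 4(i).* We bound the lower limit of $T^{-1}\mathbb E\int_0^TA\,dt$. By conditioning on the seed and applying Fatou's lemma, it suffices to treat deterministic schedules. Fix $K$ and set
$$
g=\frac{1+\sqrt{v_1}}c,\qquad \delta=c-\frac1g=\frac{\sqrt{v_1}}g .
$$

Extend the background stream to negative times. Consider an auxiliary stationary M/D/1 queue that receives only the large packets and works at speed $\rho_1+\delta$. Let $Q(s)$ be its workload, and let $\eta(s)$ be the elapsed part of its current busy period, with $\eta(s)=0$ if it is empty. Standard M/G/1 formulas [20] give
$$
p:=\mathbb P(\eta>0)=\frac{\rho_1}{\rho_1+\delta},\qquad
\mathbb E[Q]=\frac{v_1}{2\delta}=\frac{g\sqrt{v_1}}2,\qquad
\mathbb E[\eta]=\frac{\mathbb E[Q]}\delta=\frac{g^2}2 .
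$$
The last formula uses two facts: the elapsed and remaining busy periods have the same law, and the remaining busy period has conditional mean $Q/\delta$. Since packet sizes are bounded, $Q$ and $\eta$ have finite second moments.

Let $\xi(s)$ be the small-packet work arriving in $(s-\eta(s),s]$, minus $\rho_2\eta(s)$. The small packets are independent of the auxiliary queue, so $\xi(s)$ has mean zero and a finite variance that does not depend on $s$.

Suppose that $0<\eta(s)\le s$. The large packets arriving in $[s-\eta(s),s]$ bring work $Q(s)+(\rho_1+\delta)\eta(s)$. The real server removes at most $\eta(s)$ units of work in this interval. Hence
$$
V(s)\ge Q(s)-\frac{\eta(s)}g+\xi(s)+S(s,\eta(s)).
$$
We also always have $B(s)\ge1+\max\{r(s),V(s)\}$. It follows that, almost surely on $\{\eta(s)\le s\}$,
$$
B(s)\ge Y(s):=1+r(s)\mathbf 1\{\eta(s)=0\}+Q(s)-\frac{\eta(s)}g+\xi(s)+S(s,\eta(s)).
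$$
Here the last four terms vanish almost surely when $\eta(s)=0$.

By Lemma 5, $\sup_s\mathbb E[Y(s)^2]<\infty$. Furthermore,
$$
\mathbb E[\min\{B(s),T-s\}]\ge\mathbb E[Y(s)]-\mathbb E\bigl[|Y(s)|;\ \eta(s)>s\ \text{ or }\ Y(s)>T-s\bigr].
$$
By the Cauchy–Schwarz inequality, the last term is bounded and tends to zero as $\min\{s,T-s\}\to\infty$. Its integral over $[0,T]$ is therefore $o(T)$.

The schedule is deterministic and the law of $\eta(s)$ does not depend on $s$. We may thus average the last inequality of Lemma 5 over this law. Together with (2), this gives
$$
\mathbb E\int_0^TA\,dt\ge T\Bigl(1+(1-p)g+\mathbb E[Q]-\frac{\mathbb E[\eta]}g\Bigr)+\Sigma_T\Bigl(\mathbb E[\eta]-(1-p)\frac{g^2}2\Bigr)-o(T).
$$
The coefficient of $\Sigma_T$ equals $pg^2/2\ge0$, so that term can be dropped. We obtain
$$
A_{\rm ol}\ge1+\frac{(1+\sqrt{v_1})^2}{2c}-pg .
$$
As $K\to\infty$, we have $v_1\to v$ and $pg\to0$. Since $A_{\rm ol}\le U^\circ$, the claim follows. ∎

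### B. The back-off policy

*Proof of Theorem 4(ii).* Fix $g$ and $M$. We write $\epsilon_K$ for any quantity that tends to zero as $K\to\infty$ with $g$ and $M$ fixed.

The generation times form a subset of $\{0,g,2g,\ldots\}$. The workload is therefore pathwise at most the workload under periodic generation with period $g$. In particular, $\sup_t\mathbb E[V(t)]<\infty$, and the work present just before each grid point is stochastically dominated by the stationary periodic waiting time $W^{\rm per}$.

We first show that $W^{\rm per}\to0$ in probability as $K\to\infty$. Put $d=(c-1/g)/2$. Split the server of the periodic system into three servers, with speeds $1/g$, $\rho_1+d$, and $\rho_2+d$, for the tagged, large, and small packets respectively. The speeds sum to one, so the split can only increase the total workload. Just before a grid point:

- the tagged queue is empty;
- the large-packet queue is non-empty with probability at most $\rho_1/d$;
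- the small-packet queue has mean workload at most $\rho_2/(2dK)$.

The last two quantities tend to zero, which proves the claim.

Now take a sequence of horizons $T$ that attains $\bar A$ and along which all the time averages below converge. Let $\bar V$ be the limit of $T^{-1}\mathbb E\int_0^TV\,dt$, and let $\bar\lambda$ be the limiting generation rate.

Call packet $n$ *late* if $D_n>g$. Since $g>1$, late packets occur at rate at most $\mathbb P(W^{\rm per}>g-1)/g=\epsilon_K$. The gaps following them thus occupy a fraction $\epsilon_K$ of the time, and $\bar\lambda=1/g-\epsilon_K$. By (1), the server is idle a fraction $c-\bar\lambda$ of the time. We have $a\le M$ in the gaps following late packets, and all other gaps have length $g$. Hence
$$
\lim\frac1T\mathbb E\int_0^Ta\,dt\le\frac g2+\epsilon_K,\qquad
\lim\frac1T\mathbb E\int_0^Ta\,dI\le cg-1+\epsilon_K. \tag{12}
$$

It remains to bound $\bar V$. Applying the compensation formula to $V^2/2$ gives
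$$
0\le\frac12\mathbb E[V(T)^2]=-c\,\mathbb E\int_0^TV\,dt+\frac{vT}2+\mathbb E\sum_{\alpha_n\le T}\Bigl(W_n+\frac12\Bigr). \tag{13}
$$
Per unit time, packets that are not late contribute at most $\mathbb E[\min\{W^{\rm per},g\}]/g=\epsilon_K$ to the sum of the $W_n$. If packet $n$ is late, then $V\ge W_n-M$ throughout the following gap, so
$$
W_n\le M+\frac1M\int_{\alpha_n}^{\alpha_n+M}V(t)\,dt .
$$
These gaps are disjoint. Late packets therefore contribute at most $\epsilon_K+\bar V/M$ per unit time, and (13) yields
$$
\Bigl(c-\frac1M\Bigr)\bar V\le\frac{v+1/g}2+\epsilon_K .
$$

Combining this with (2), (3), and (12), we obtain
$$
\bar A\le1+\frac{v+1/g}{2(c-1/M)}+\frac{\rho_{\rm bg}\,g}2+(cg-1)+\epsilon_K .
$$
As $g\downarrow1/c$ and $M\to\infty$, the terms other than $\epsilon_K$ tend to
$$
1+\frac{v+c}{2c}+\frac{\rho_{\rm bg}}{2c}=L .
$$
Choosing first $g$ and $M$, and then $K$, proves the first assertion. The second follows from Theorem 3. ∎

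## VI. The value of feedback

### A. Sharp constants for Poisson background traffic

**Theorem 6.** *Fix $\rho_{\rm bg}\in(0,1)$. With suprema taken over all systems of Section III that have this background load,*
$$
\sup\frac{A_{\rm ol}}{A_{\rm fb}}=1+\frac1{\sqrt{3-2\rho_{\rm bg}}},\qquad\qquad
\sup\frac{U^\star}{A_{\rm fb}}=1+\frac1{\sqrt{2-\rho_{\rm bg}}}.
$$
*In every such system, periodic generation at rate $\lambda^\circ$ is within the first factor of $A_{\rm fb}$, and periodic generation at rate $\lambda^\star$ is within the second. Both suprema are unchanged if $H$ is constant, $H_{\rm bg}$ takes two values, and $A_{\rm fb}$ is replaced by the infimum over back-off policies.*

*Proof.* Normalize $h=1$, and let $\theta=\sqrt{1+c\sigma^2}-1$ as before. Write $U_0=U^\circ$ and $U_1=U^\star$. For $j\in\{0,1\}$,
$$
2cU_j=1+2c+v+2\sqrt{jc+v+\theta(\theta+2)} .
$$
Put $q_j=\sqrt{1+(2-j)c}$. The constants in the theorem are $1+1/q_0$ and $1+1/q_1$, and $1\le q_j\le2$.

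Apply $2\sqrt y\le w+y/w$ with $w=q_j+\theta$. This gives
$$
\begin{aligned}
2\sqrt{jc+v+\theta(\theta+2)}&\le q_j+\theta+\frac{jc+v}{q_j}+\frac{\theta(\theta+2)}{q_j+\theta}\\
&\le\frac{1+2c+v}{q_j}+\Bigl(1+\frac2{q_j}\Bigr)\theta\\
&\le\frac{1+2c+v}{q_j}+\frac32\Bigl(1+\frac1{q_j}\Bigr)\theta .
\end{aligned}
$$
The second step uses $q_j\le2$, and the third uses $q_j\ge1$. By (11),
$$
U_j\le\Bigl(1+\frac1{q_j}\Bigr)L. \tag{14}
$$
Lemma 2 and Theorem 3 now give all the asserted upper bounds.

Equality holds in (14) when $\sigma=0$ and $jc+v=q_j^2$. This means $v=1+2c$ for $j=0$, and $v=1$ for $j=1$. Applying Theorem 4 with these values of $v$ shows that both constants are approached within the stated subclass. ∎

The first constant is about $1.71$ at $\rho_{\rm bg}=0.5$ and $1.91$ at $\rho_{\rm bg}=0.9$. Both constants increase to $2$ as $\rho_{\rm bg}\uparrow1$. Periodic generation at the rate of Inoue and Mandjes thus has the best load-independent guarantee available to any open-loop rule. The rate $\lambda^\circ$ has the best guarantee at each individual load.

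### B. General stationary background traffic

We finally replace the Poisson stream by a stationary periodic one, keeping the definitions of $A_{\rm ol}$ and $A_{\rm fb}$.

**Proposition 7.** *Let all packets have size one. For each integer $m\ge4$, there is a stationary ergodic background stream of load $1/m$ for which*
$$
A_{\rm fb}\le6\qquad\text{and}\qquad A_{\rm ol}\ge\sqrt{m/8}.
$$

*Proof.* The background has period $m^3$ and a uniformly distributed phase. Each period begins with a burst of $m^2$ packets at unit spacing, and has no other arrivals.

A causal sensor can learn the phase and wait for a period that starts with an empty queue. In that period and each later one, it generates at the relative times $0,m,2m,\ldots,m^2$. The queue empties at relative time $m^2+m+1$, and the sensor generates at every integer time from then until the next period.

Under this policy, delays are at most $m+2$ and gaps are at most $m+1$. After the initial transient, the AoI therefore never exceeds $2m+3$. Outside the first $m^2+m+2$ time units of a period it is at most $2$. Hence
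$$
A_{\rm fb}\le2+\frac{(2m+3)(m^2+m+2)}{m^3}\le6 .
$$

For the open-loop bound, we may again fix a deterministic schedule. We use Lemma 5 with $g=\sqrt{m/2}$. Let $E_s$ be the event that the position of $s$ within its period lies in $[m^2/2,m^2)$. It has probability $1/(2m)$.

For $s\ge m^2$, on $E_s$ the background work since the start of the burst is at least the elapsed time. Thus $V(s)\ge S(s,m^2/2)$ on this event, and so
$$
B(s)\ge\tfrac12r(s)+\tfrac12S(s,m^2/2)\mathbf 1_{E_s}.
$$
The right-hand side is bounded. The pathwise identity (2) and Lemma 5 therefore give
$$
\mathbb E\int_0^TA\,dt\ge\frac{gT}2+\Sigma_T\Bigl(\frac m8-\frac{g^2}4\Bigr)-O(1)=T\sqrt{m/8}-O(1).
$$
∎

## VII. Discussion and concluding remarks

For a FCFS server with Poisson background traffic and finite second moments, we have determined the worst-case value of feedback at every background load in $(0,1)$. The result also gives a new meaning to the lower bound of [1], which can be loose for renewal sources. For tagged packets of constant size, its optimized value is the best lower bound on the mean AoI *with feedback* that depends only on $h$, $\rho_{\rm bg}$, and $v$. In the same sense, $U^\circ$ is the best upper bound on the optimal mean AoI *without feedback*.

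The constants in Theorem 6 are suprema, which we approached using widely spread background packet sizes. For a fixed size distribution, such as those in the experiments of [1], the gain may be considerably smaller, and we have not determined it. We have also proved tightness of $L$ only for $\sigma=0$, which is all that Theorem 6 requires.

A further question concerns the superposition of independently phased periodic streams suggested in [1]. Proposition 7 relies on synchronized arrivals, so it does not decide whether the value of feedback is bounded in that model.
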